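# From Bounds to Optima: Exact Satisfaction Under Dependence in the Algorithmic Search Framework

Claude

*Autonomous unpublished manuscript*

**Keywords:** Algorithmic Search Framework, satisfaction, mutual information, quantization, majorization

**Abstract:** Knell et al. bounded the expected satisfaction of a search algorithm using the information in its resource and the divergence of the prior from uniform. We determine exactly the best performance possible under separate budgets on these two quantities. The formula holds for every finite search space and every quantization, including the continuous case. It covers both expected satisfaction and the probability of reaching a threshold, and it identifies when bounds that add the two budgets together are tight. We then prove that subdividing the quantization never raises the optimal expected satisfaction, an effect previously suggested only by an upper bound. Quantizing with step $c$ multiplies the continuous optimum by a factor between $1$ and $1+c/p$, where $p$ is the performance of uniform sampling.

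## 1 Introduction

The Algorithmic Search Framework (ASF) treats learning as a search for good hypotheses, guided by an external information resource (Montañez, 2017). Knell et al. (2024) replaced its binary target set with a graded measure called *satisfaction*. Their main result bounds expected satisfaction under quantization, and they conclude from it that a finer measure lowers the best possible performance.

Three questions remain. First, the bound has no matching construction, so the best possible performance is unknown. Second, a decrease in an upper bound does not show that the optimum decreases. Third, the proof counts satisfaction vectors, so it does not reach continuous satisfaction.

We give an attained formula for the optimum, valid with or without quantization. We prove that the optimum decreases to its continuous value as the quantization is subdivided, at a rate independent of the information budgets. After reviewing earlier work and defining the model, we state the results and apply them to the regression example of Knell et al. Proofs are in the Appendix.

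## 2 Related Work

The dependence bounds of Montañez (2017) and Knell et al. (2024) follow the proof of Fano's inequality. Sharper tools exist outside the ASF. These include Fano inequalities for events and bounded rewards (Chen et al., 2016; Gerchinovitz et al., 2020; Bongole et al., 2026; Liu et al., 2026) and cumulant bounds on a selected coordinate (Russo and Zou, 2016; Jiao et al., 2017). In our setting, their relative-entropy forms depend on the two budgets only through their sum. Section 5.2 compares our formula with the best bound of that kind. Masiha et al. (2021) also combine information and divergence budgets, to bound generalization error.

For a fixed prior, the optimum is a distortion-rate function, familiar from rational inattention (Matějka and McKay, 2015). For a variable prior, the closest work is the correct-decoding exponent of lossy source coding (Csiszár and Körner, 1981), with the parametric form given by Jitsumatsu and Oohama (2022). The first two steps in our proof of Theorem 5.1 are a symmetric version of that duality. That exponent, however, allows the information budget to be exceeded at a price. Enforcing the budget gives a nonconvex problem, and our third step shows that the two problems have the same value here.

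Our refinement theorem uses systematic rounding (Madow, 1949), the monotonicity theorem of Efron (1965), and a correlation inequality for Schur-convex functions. Kerner and Némethi (2017) proved that inequality for unrestricted compositions by grouping them according to their number of zeros. Cohen and Sackrowitz (1987) obtained related results for log-concave variables conditioned on their sum. We prove the versions we need, but claim no novelty for these tools.

## 3 The Algorithmic Search Framework (ASF)

### 3.1 The Search Problem

The search space is $\Omega=\{1,\dots,n\}$, with $n\ge2$. A satisfaction vector $\mathbf s$ assigns a value $s_x\in[0,b]$ to each hypothesis $x$. The values sum to $k$, where $0<k<nb$, so uniform sampling earns $p=k/n$.

A step $c>0$ is *admissible* if $m=b/c$ and $K=k/c$ are integers. Define

$$\tau_c=\{\mathbf s\in\{0,c,\dots,mc\}^n:\mathbf s^\top\mathbf 1=k\},\qquad \tau_0=\{\mathbf s\in[0,b]^n:\mathbf s^\top\mathbf 1=k\}.$$

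Let $\mathcal U_c$ and $\mathcal U_0$ be the uniform distributions on these sets. A search problem has a random satisfaction vector $S$, with prior $\mathcal D$, and a jointly distributed information resource $F$.

### 3.2 The Search Algorithm

An algorithm learns about $S$ only through $F$. Let $X$ be drawn from its expected average query distribution $\overline{\mathbf P}_F$. Then $S\to F\to X$ is a Markov chain, and the expected per-query satisfaction is $q=\mathbb E[S(X)]$.

Every joint law of $(S,X)$ can occur in this way: let the resource name a hypothesis, and let the algorithm query it.

## 4 The ASF with Budgets

### 4.1 Definitions

Logarithms are natural. Let $\mathcal U$ be any permutation-invariant distribution on $[0,b]^n$, such as $\mathcal U_c$ or $\mathcal U_0$.

**Definition 4.1** (Reward). A reward is a bounded measurable function $\varphi:[0,b]\to\mathbb R$. The choice $\varphi(y)=y$ gives expected satisfaction. The choice $\varphi(y)=\mathbf 1\{y\ge u\}$ gives the probability of reaching the threshold $u$.

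**Definition 4.2** (Optimal Reward). For budgets $R,B\ge0$, let

$$V(R,B)=\sup\big\{\mathbb E[\varphi(S(X))]:\ I(S;F)\le R,\ D_{KL}(\mathcal D\|\mathcal U)\le B\big\}.$$

The supremum is over all priors, resources and algorithms. We write $V_c$ when $\mathcal U=\mathcal U_c$, including $c=0$, and $q_c^*$ when also $\varphi(y)=y$.

**Definition 4.3** (Reward Moments). For $\lambda>0$ and $0<\rho\le1$, let

$$Z_\lambda(\mathbf s)=\frac1n\sum_{x\in\Omega}e^{\lambda\varphi(s_x)},\qquad G(\lambda,\rho)=\mathbb E_{\mathcal U}\big[Z_\lambda(S)^\rho\big].$$

Table 1: Notation

| Symbol | Definition |
|---|---|
| $n,\ b,\ k,\ p$ | Number of hypotheses, satisfaction cap, total satisfaction, and $k/n$ |
| $c,\ m,\ K$ | Quantization step, and the cap and total measured in steps |
| $\mathcal D,\ \mathcal U$ | Prior and reference distribution |
| $R,\ B$ | Budgets for the resource and for the prior |
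| $V,\ q_c^*$ | Optimal reward and optimal expected satisfaction |

## 5 Results

### 5.1 Optimal Reward Under Dependence

**Theorem 5.1.** *For every permutation-invariant $\mathcal U$, every reward $\varphi$, and all $R,B\ge0$,*

$$V(R,B)=\inf_{\lambda>0,\ 0<\rho\le1}\frac{\rho R+B+\ln G(\lambda,\rho)}{\rho\lambda}.\tag{1}$$

*The optimum is attained by a one-query algorithm whose resource takes at most $n$ values.*

The two rewards in Definition 4.1 give exact counterparts of Theorems 5.3 and 5.2 of Knell et al. Since (1) is attained, no bound in terms of $R$ and $B$ can be smaller.

The parameter $\rho$ is an exchange rate: a unit of information in the resource is worth $\rho$ units of divergence in the prior. A resource can only locate satisfaction, while a prior can also concentrate it.

The symmetry of $\mathcal U$ matters. Formula (1) makes $V$ concave. Suppose instead that one hypothesis always had satisfaction $0.6$ and a second had a fair binary satisfaction. Then $V(0,B)$ would be constant for small $B$ and increase afterwards, so it would not be concave.

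### 5.2 Limits of Additive Bounds

Let $\Lambda(\lambda)=\ln\mathbb E_{\mathcal U}[e^{\lambda\varphi(S(1))}]$. Taking $\rho=1$ in (1) recovers the known cumulant bound

$$V(R,B)\le A(R+B),\qquad A(T)=\inf_{\lambda>0}\frac{T+\Lambda(\lambda)}{\lambda}.\tag{2}$$

Jensen's inequality gives $Z_\lambda^\rho\ge Z_{\rho\lambda}$, so (1) also shows that $A(T)=V(0,T)$. Thus (2) is the best bound that depends only on $R+B$.

**Theorem 5.2.** *Fix $\lambda>0$, put $z=Z_\lambda e^{-\Lambda(\lambda)}$, and let $B_\lambda=\mathbb E_{\mathcal U}[z\ln z]$. If $R+B=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$, then*

$$V(R,B)=A(R+B)\quad\text{if and only if}\quad B\ge B_\lambda.$$

*For expected satisfaction, $B_\lambda>0$ under $\mathcal U_0$, and also under $\mathcal U_c$ whenever $m\ge2$ and $2\le K\le nm-2$.*

For binary targets, $Z_\lambda$ is constant and (1) reduces to (2). Nothing is lost there by adding the budgets. With graded satisfaction, every additive bound is strictly loose once the prior's share falls below $B_\lambda$.

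The bound of Knell et al. also contains $H(S(X)\mid X)$, which depends on the outcome being bounded. The next statement allows a direct comparison with that term retained. Let $N(t)$ count the vectors in $\{0,\dots,m\}^{n-1}$ with sum $t$.

**Proposition 5.3.** *If $\Delta=\ln\big(N(K)/N(K-1)\big)>0$, then*

$$q\le\frac c\Delta\Big(I(S;F)+D_{KL}(\mathcal D\|\mathcal U_c)+H(S(X)\mid X)\Big).$$

Their Theorem 5.3 has $mc$ in place of $c$. It therefore exceeds the true performance by a factor of at least $m$ on every such instance.

### 5.3 Satisfaction Under Refinement

We now fix $n$, $b$ and $k$ and vary the step. The main ingredient is a comparison of uniform distributions.

**Lemma 5.4.** *Let $f$ be symmetric, convex and continuous on $\tau_0$. For every admissible $c$ and integer $\ell\ge1$,*

$$\mathbb E_{\mathcal U_0}f\le\mathbb E_{\mathcal U_{c/\ell}}f\le\mathbb E_{\mathcal U_c}f.$$

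**Theorem 5.5.** *Let $\varphi$ be convex and continuous, and let $c$ be admissible. The following hold at every pair of budgets.*

*(a) For every integer $\ell\ge1$, $V_0\le V_{c/\ell}\le V_c$. Moreover, $V_c\to V_0$ as $c\to0$ through admissible steps.*

*(b) If $b\ge k$, then $V_{c'}\le V_c$ for every admissible $c'<c$.*

*(c) Expected satisfaction obeys*

$$q_0^*\le q_c^*\le\Big(1+\frac cp\Big)q_0^*.$$

Parts (a) and (b) establish the effect of granularity for the optimum itself. Part (b) covers the normalized model $b=k=1$. By part (c), a step of at most $\varepsilon p$ gives relative error at most $\varepsilon$, whatever the budgets and the size of the search space.

The order $c/p$ cannot be improved. Take $n=2$, $b=k=1$, $R=\ln2$ and $B=0$, so that the optimum is the expected larger entry. For odd $K$, we have $q^*_{1/K}=(3K+1)/(4K)$ and $q_0^*=3/4$. Their ratio is $1+c/(6p)$.

Nor can the hypothesis in (b) be dropped. Take $n=4$, $b=1$, $k=2$, $R=B=0$ and $\varphi(y)=(y-\tfrac12)_+$. One entry of $S$ has probabilities $(6,7,6)/19$ under $\mathcal U_{1/2}$ and $(10,12,12,10)/44$ under $\mathcal U_{1/3}$. Hence $V_{1/2}=3/19<7/44=V_{1/3}$.

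### 5.4 Sparse Satisfaction

**Theorem 5.6.** *Fix $b\le k$ and an admissible $c$. Let $R=\gamma\ln n$ and $B=\delta\ln n$, with $\gamma\ge0$ and $\delta>0$. As $n\to\infty$,*

$$V_c(R,B)\to\max\big\{\mathbb E[\varphi(cJ)]:\ \mathbb E[J]\le\gamma+\delta,\ \mathbb E[(J-1)_+]\le\delta\big\},$$

*where $J$ ranges over random variables on $\{0,\dots,m\}$. In particular,*

$$q_c^*\to c\min\{\gamma+\delta,\ 1+\delta,\ m\}.$$

*For $2\le j\le m$, the optimal value of $\Pr(S(X)\ge jc)$ tends to*

$$\min\Big\{1,\ \frac{\gamma+\delta}{j},\ \frac{\delta}{j-1}\Big\}.$$

In a large search space, the resource can pay for only the first level of satisfaction. The prior must pay for every further level. The additive bound misses this restriction: for the threshold $jc$ it tends to $\min\{1,(\gamma+\delta)/j\}$. For fixed $\gamma>0$, this is too large by an unbounded factor as $\delta\to0$.

## 6 Example

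### 6.1 Setup

The ternary regression example of Knell et al. has $n=240{,}000$, $k=1$, $c=1/3$, $b=2/3$ and a uniform prior, so $B=0$. Success means finding satisfaction $2/3$. They report $I(S;F)=0.97$ when the training and test losses match, and $0.55$ otherwise. We read these values in bits, as in their appendix.

### 6.2 Example Result

A vector in $\tau_c$ has at most one successful entry. It has one with probability

$$w=\frac{n(n-1)}{\binom n3+n(n-1)}=\frac6{n+4}.$$

When $B=0$, the infimum over $\rho$ in (1) is approached as $\rho\to0$. Writing $\mathrm{kl}$ for binary relative entropy, we obtain

$$V_c(R,0)=\inf_{\lambda>0}\frac{R+w\ln\frac{n-1+e^\lambda}{n}}{\lambda}=w\max\Big\{y\in[0,1]:\mathrm{kl}\big(y\,\|\,\tfrac1n\big)\le\frac Rw\Big\}.$$

Table 2 compares this with the earlier bounds. Knell et al. report $0.34$ and $0.19$. We list the smallest values their formula could take, obtained by setting its entropy term to zero.

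Table 2: Probability of Success

| | Matching losses | Different losses |
|---|---|---|
| Theorem 5.2 of Knell et al. | at least $0.029$ | at least $0.016$ |
| Best additive bound (2) | $0.036$ | $0.021$ |
| Optimum (1) | $2.5\times10^{-5}$ | $2.5\times10^{-5}$ |

The optimum reaches $w$ at $R=w\ln n\approx3.1\times10^{-4}$ nats. Both resources are far beyond this point, so the rarity of good hypotheses sets the same limit in both scenarios.

## 7 Conclusion

We have determined the optimal performance under dependence for quantized and continuous satisfaction, and identified when the two budgets can be added without loss. Subdividing the quantization cannot raise the optimum for any convex reward. For expected satisfaction, the relative gap to the continuous optimum is at most $c/p$.

One comparison remains open. When $b<k$ and the grids are not nested, monotonicity fails for some convex rewards. We do not know whether it can fail for expected satisfaction itself.

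## APPENDIX

For a joint law $P$ of $(S,X)$, let $\pi$ be the law of $X$ and $P_x$ the law of $S$ given $X=x$. Write

$$v(P)=\mathbb E_P[\varphi(S(X))],\qquad i(P)=I(S;X),\qquad d(P)=D_{KL}(P_S\|\mathcal U).$$

By data processing and the choice $F=X$, $V(R,B)$ is the supremum of $v$ subject to $i\le R$ and $d\le B$. The chain rule gives

$$i+d=D_{KL}(P\|\mathcal U\times\pi)=\sum_x\pi(x)D_{KL}(P_x\|\mathcal U).\tag{3}$$

We also use the Donsker–Varadhan formula, in which $f$ ranges over bounded measurable functions:

$$D_{KL}(\mu\|\mu')=\sup_f\big\{\mathbb E_\mu f-\ln\mathbb E_{\mu'}e^f\big\}.\tag{4}$$

**Theorem 5.1.** *Formula (1) holds, and the optimum is attained with $F=X$.*

*Proof.* Let $\Psi$ denote the right side of (1).

*Step 1: the upper bound.* Let $P$ be feasible, and set $Z_\pi(\mathbf s)=\sum_x\pi(x)e^{\lambda\varphi(s_x)}$. Apply (4) first to the law of $X$ given $S$, against $\pi$, and then to $P_S$, against $\mathcal U$. This gives

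$$\lambda v\le i+\mathbb E_P\ln Z_\pi,\qquad \rho\,\mathbb E_P\ln Z_\pi\le d+\ln\mathbb E_{\mathcal U}Z_\pi^\rho.$$

For $\rho\le1$, the function $\pi\mapsto\mathbb E_{\mathcal U}Z_\pi^\rho$ is concave and symmetric. Its maximum is therefore at the uniform law, where it equals $G(\lambda,\rho)$. Hence $v\le\Psi$.

*Step 2: a convex relaxation.* Let $\nu$ be the product of $\mathcal U$ and the uniform law on $\Omega$, and put $t(P)=D_{KL}(P\|\nu)$. Let $\mathcal C$ be the convex set of laws with $t<\infty$ that are invariant under relabeling $\Omega$ in both $S$ and $X$. On $\mathcal C$, the variable $X$ is uniform, so $t=i+d$. The function $v$ is linear, and $t$ and $d$ are convex. We claim that some $P\in\mathcal C$ has $v(P)\ge\Psi$ and

$$t(P)\le R+B,\qquad d(P)\le B.\tag{5}$$

For $\alpha,\beta\ge0$, define

$$L(\alpha,\beta)=\sup_{\mathcal C}\big\{v+\alpha(R+B-t)+\beta(B-d)\big\}.$$

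If $\alpha>0$, take $\lambda=1/\alpha$ and $\rho=\alpha/(\alpha+\beta)$. Define $P_{\lambda,\rho}\in\mathcal C$ by

$$\frac{dP_{\lambda,\rho}}{d\nu}(\mathbf s,x)=\frac{Z_\lambda(\mathbf s)^{\rho-1}e^{\lambda\varphi(s_x)}}{G(\lambda,\rho)}.$$

Under this law, $i=\lambda v-\mathbb E\ln Z_\lambda$ and $d=\rho\,\mathbb E\ln Z_\lambda-\ln G$. Substitution gives

$$L(\alpha,\beta)\ge\frac{\rho R+B+\ln G(\lambda,\rho)}{\rho\lambda}\ge\Psi.$$

Since $t\ge0$, we have $L(0,\beta)\ge L(\alpha,\beta)-\alpha(R+B)$. Letting $\alpha\to0$ shows that $L(0,\beta)\ge\Psi$ as well.

Now relax both constraints in (5) by $\varepsilon>0$, so that $\nu$ satisfies them strictly. A convex program with finite value, finitely many inequality constraints and a strictly feasible point has no Lagrange duality gap (Luenberger, 1969, Section 8.6). The supremum of $v$ in the relaxed program is thus

$$\inf_{\alpha,\beta\ge0}\{L(\alpha,\beta)+(\alpha+\beta)\varepsilon\}\ge\Psi.$$

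Choose a feasible law with $v\ge\Psi-\varepsilon$, and let $\varepsilon\to0$ along a sequence. These laws have bounded divergence from $\nu$, so their densities are uniformly integrable. By the Dunford–Pettis theorem, a subsequence converges weakly in $L^1(\nu)$. The limit is an invariant probability density. Under this convergence $v$ is continuous, and $t$ and $d$ are lower semicontinuous by (4). This proves the claim.

*Step 3: enforcing the information budget.* We show that any $P\in\mathcal C$ satisfying (5) can be changed into a law with $i\le R$, $d\le B$ and the same $v$. Assume $i(P)>R$, since otherwise $P$ itself works.

For $\eta\in[0,1]$, let $\pi_\eta(x)=(1-\eta)/n+\eta\mathbf 1\{x=1\}$. Define $P^\eta$ by drawing $X\sim\pi_\eta$ and then $S\sim P_X$. By invariance, neither $\mathbb E_{P_x}[\varphi(S(x))]$ nor $D_{KL}(P_x\|\mathcal U)$ depends on $x$. Therefore (3) gives

$$v(P^\eta)=v(P),\qquad i(P^\eta)+d(P^\eta)=t(P).$$

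Put $f_x=dP_x/dP_S\in[0,n]$ and $h(y)=y\ln y$. Then

$$i(P^\eta)=\int\Big[\sum_x\pi_\eta(x)h(f_x)-h\Big(\sum_x\pi_\eta(x)f_x\Big)\Big]\,dP_S.$$

This is continuous in $\eta$ by bounded convergence. It exceeds $R$ at $\eta=0$ and vanishes at $\eta=1$, so it equals $R$ at some $\eta$. There, $d(P^\eta)=t(P)-R\le B$.

Applying this step to the law from Step 2 attains $\Psi$. □

**Theorem 5.2.** *If $R+B=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$, then (2) is tight exactly when $B\ge B_\lambda$. In the stated cases, $B_\lambda>0$.*

*Proof.* By convexity, $R+B+\Lambda(\lambda')\ge\lambda'\Lambda'(\lambda)$ for all $\lambda'>0$, with equality at $\lambda'=\lambda$. Hence $A(R+B)=\Lambda'(\lambda)$.

The law $P_{\lambda,1}$ has $v=\Lambda'(\lambda)$, $t=R+B$ and $d=B_\lambda$. If $B\ge B_\lambda$, it satisfies (5), and Step 3 shows that (2) is tight.

Conversely, suppose (2) is tight, and let $P$ attain the optimum. Let $\mathcal U^x$ have density $e^{\lambda\varphi(s_x)-\Lambda(\lambda)}$ with respect to $\mathcal U$. By (3),

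$$\sum_x\pi(x)D_{KL}(P_x\|\mathcal U^x)=i+d-\lambda v+\Lambda(\lambda)\le0.$$

Thus $P_S=\sum_x\pi(x)\mathcal U^x$. The divergence of this mixture from $\mathcal U$ is convex and symmetric in $\pi$. It is smallest at the uniform law, where it equals $B_\lambda$. So $B\ge d\ge B_\lambda$.

Finally, $B_\lambda=0$ only if $Z_\lambda$ is almost surely constant. Let $\varphi(y)=y$. If $m\ge2$ and $2\le K\le nm-2$, filling the coordinates greedily gives a vector in $\tau_c$ with two entries at least $2c$ apart. Moving $c$ from the larger entry to the smaller strictly lowers $Z_\lambda$. On $\tau_0$, the function $Z_\lambda$ is continuous and strictly convex, so it is not almost surely constant there either. □

**Proposition 5.3.** *If $\Delta>0$, then $\Delta q/c\le i+d+H(S(X)\mid X)$.*

*Proof.* Let $u_j=\Pr_{\mathcal U_c}(S(1)=jc)=N(K-j)/|\tau_c|$. The sequence $N$ is a convolution of indicators of intervals, so it is log-concave with no internal zeros. Hence $u_j\le u_0e^{-j\Delta}\le e^{-j\Delta}$.

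Let $\kappa_x$ be the law of $S(x)/c$ given $X=x$. By (3) and data processing,

$$i+d\ge\sum_x\pi(x)D_{KL}(\kappa_x\|u)\ge\frac{\Delta q}c-H(S(X)\mid X).\qquad\square$$

The refinement results need two tools. Let $\mu(r;l,h;K)$ be the uniform law on vectors in $\{l,\dots,h\}^r$ with sum $K$, where $rl\le K\le rh$.

For vectors of equal sum, write $\mathbf s\prec\mathbf s'$ if, for every $j$, the $j$ largest entries of $\mathbf s$ sum to at most those of $\mathbf s'$. A function is *Schur-convex* if it is nondecreasing for $\prec$. Such a function is symmetric, and it stays Schur-convex when some coordinates are fixed or all are negated. Symmetric convex functions are Schur-convex (Marshall et al., 2011).

**Lemma A.1** (after Efron). *If $rl\le K\le K'\le rh$, then $\mathbf s\sim\mu(r;l,h;K)$ and $\mathbf s'\sim\mu(r;l,h;K')$ can be coupled so that $\mathbf s\le\mathbf s'$ coordinatewise.*

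*Proof.* It suffices to take $K'=K+1$. We induct on $r$, the case $r=1$ being immediate. Let $M(t)$ count the vectors in $\{l,\dots,h\}^{r-1}$ with sum $t$.

On $l\le j\le h$, the laws of $s_1$ and $s_1'$ are proportional to $M(K-j)$ and $M(K+1-j)$. By log-concavity, the ratio of the second to the first is nondecreasing. So $s_1\le s_1'$ stochastically.

The laws of $K-s_1$ and $K+1-s_1'$ are proportional to $M$ on $[K-h,K-l]$ and on that interval shifted right by one. So $s_1'\le s_1+1$ stochastically.

The quantile coupling therefore has $s_1\le s_1'\le s_1+1$. The remaining sum for $\mathbf s'$ equals that for $\mathbf s$ or exceeds it by one, and induction applies. □

**Lemma A.2** (after Kerner and Némethi). *Let $\mathbf s\sim\mu(n;l,h;K)$, let $a$ count its entries equal to $l$, and let $f,g$ be Schur-convex. Then:*

*(i) $\mathbb E[f\mid a]$ is nondecreasing in $a$.*

*(ii) Replacing $[l,h]$ by a feasible integer subinterval cannot increase $\mathbb Ef$.*

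*(iii) $\operatorname{Cov}(f,g)\ge0$.*

*Proof.* We use Chebyshev's inequality: two nondecreasing functions of one variable have nonnegative covariance. In any dimension, (i) thus implies that reweighting by a nonincreasing function of $a$ cannot increase $\mathbb Ef$. The weight $\mathbf 1\{a=0\}$ raises $l$ by one. Repeating this, and negating the coordinates to treat $h$, shows that (i) implies (ii).

We prove (i) by induction on $n$. The case $n=1$ is trivial. Translate so that $l=0$. The possible values of $a$ are those in $\{0,\dots,n\}$ with $n-a\le K\le(n-a)h$, and they form an interval. Suppose $a$ and $a+1$ are both possible, and put $r=n-a-1$. Then $r+1\le K\le rh$, so $1\le r<n$. Let $\tilde f$ be $f$ with $a$ coordinates fixed at zero. We must show that

$$\mathbb E_{\mu(r+1;1,h;K)}\tilde f\le\mathbb E_{\mathbf y\sim\mu(r;1,h;K)}\tilde f(\mathbf y,0).\tag{6}$$

Draw a vector from the law on the left, and remove one of its smallest entries, chosen uniformly. Call the removed value $t\ge1$ and the remaining vector $\mathbf y$. Given $t$, the law of $\mathbf y$ is $\mu(r;t,h;K-t)$ reweighted by $1/(1+\#\{j:y_j=t\})$. Hence

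$$\begin{aligned}\mathbb E[\tilde f\mid t]&\le\mathbb E_{\mu(r;t,h;K-t)}\tilde f(\mathbf y,t)\\&\le\mathbb E_{\mu(r;t,h;K)}\tilde f(\mathbf y,0)\\&\le\mathbb E_{\mu(r;1,h;K)}\tilde f(\mathbf y,0).\end{aligned}$$

The first line uses reweighting in dimension $r$, and the third uses (ii) in dimension $r$. For the second, Lemma A.1 couples the two laws with $\mathbf y\le\mathbf y'$. Since $t$ is a smallest entry of $(\mathbf y,t)$, we have $(\mathbf y,t)\prec(\mathbf y',0)$. Averaging over $t$ proves (6).

For (iii), induct on $h-l$, the case $h=l$ being trivial. Write

$$\operatorname{Cov}(f,g)=\operatorname{Cov}\big(\mathbb E[f\mid a],\mathbb E[g\mid a]\big)+\mathbb E\big[\operatorname{Cov}(f,g\mid a)\big].$$

The first term is nonnegative by (i). Given $a$, both functions are Schur-convex in the entries above $l$, which have law $\mu(n-a;l+1,h;K-al)$. The second term is therefore nonnegative by induction. □

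**Lemma 5.4.** *For symmetric, convex, continuous $f$, $\mathbb E_{\mathcal U_0}f\le\mathbb E_{\mathcal U_{c/\ell}}f\le\mathbb E_{\mathcal U_c}f$.*

*Proof.* Rescale so that $c=1$. Draw $\mathbf y\sim\mathcal U_{1/\ell}$ and an independent uniform $\theta\in\Gamma=\{0,1/\ell,\dots,(\ell-1)/\ell\}$. For $0\le j\le n$, let $z_j$ be the fractional part of $\theta+y_1+\dots+y_j$. Then $z_0=z_n=\theta$. Define

$$s_j=y_j-z_j+z_{j-1}.$$

Each $s_j$ is an integer with $|s_j-y_j|<1$, and the $s_j$ sum to $K$. So $\mathbf s\in\tau_1$. Given $\mathbf y$, every $z_j$ is uniform on $\Gamma$, so $\mathbb E[\mathbf s\mid\mathbf y]=\mathbf y$. Jensen's inequality gives $\mathbb Ef(\mathbf y)\le\mathbb Ef(\mathbf s)$.

We next find the law of $\mathbf s$. The map $(\mathbf y,\theta)\mapsto(\mathbf s,\mathbf z)$ has inverse $\theta=z_0$, $y_j=s_j+z_j-z_{j-1}$. Its image consists of all $\mathbf s\in\tau_1$ and $\mathbf z\in\Gamma^{n+1}$ with $z_0=z_n$ for which these $y_j$ lie in $[0,m]$. Since $|z_j-z_{j-1}|<1$, this requirement says exactly that

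$$z_j\ge z_{j-1}\ \text{ when }s_j=0,\qquad z_j\le z_{j-1}\ \text{ when }s_j=m.$$

The probability of $\mathbf s$ is therefore proportional to the number $W(E_0,E_m)$ of such $\mathbf z$, where $E_0$ and $E_m$ are the sets of positions holding $0$ and $m$. Enlarging either set adds constraints and cannot increase $W$.

Let $w(\mathbf s)$ be the average of $W$ over all permutations of $\mathbf s$. It depends only on $|E_0|$ and $|E_m|$, and it is nonincreasing in each. If $\mathbf s\prec\mathbf s'$ in $\tau_1$, comparing sums of largest and of smallest entries shows that $\mathbf s'$ has at least as many entries equal to $m$, and at least as many zeros. Thus $-w$ is Schur-convex. By the symmetry of $f$ and Lemma A.2(iii),

$$\mathbb Ef(\mathbf s)=\frac{\mathbb E_{\mathcal U_1}[fw]}{\mathbb E_{\mathcal U_1}[w]}\le\mathbb E_{\mathcal U_1}f.$$

This proves the second inequality. As the step tends to zero, the grid laws converge weakly to $\mathcal U_0$, by Riemann summation in the first $n-1$ coordinates. Applying the second inequality to ever finer subdivisions of $c/\ell$ gives the first. □

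**Theorem 5.5.** *For continuous convex rewards, (a) $V_0\le V_{c/\ell}\le V_c$ and $V_c\to V_0$; (b) $V_c$ is nondecreasing in $c$ if $b\ge k$; (c) $q_0^*\le q_c^*\le(1+c/p)q_0^*$.*

*Proof.* Write $G_c$ for $G$ under $\mathcal U_c$. The function $\ln Z_\lambda$ is a log-sum-exp of convex functions, so it is convex. Hence $Z_\lambda^\rho=\exp(\rho\ln Z_\lambda)$ is symmetric, convex and continuous.

(a) Lemma 5.4 gives $G_0\le G_{c/\ell}\le G_c$, and (1) transfers these inequalities to $V$. Weak convergence gives $G_c\to G_0$ for each $(\lambda,\rho)$. By (1), $\limsup_{c\to0}V_c\le V_0$.

(b) The cap is inactive, so $\mathcal U_{k/K}$ is a rescaled uniform law on the nonnegative integer vectors with sum $K$. Draw such a vector $\mathbf y$ with sum $K+1$ uniformly. Subtract one from coordinate $x$ with probability $y_x/(K+1)$, and call the result $\mathbf s$.

The probability of any given $\mathbf s$ is proportional to $\sum_x(s_x+1)=K+n$, so $\mathbf s$ is uniform. Also $\mathbb E[\mathbf s/K\mid\mathbf y]=\mathbf y/(K+1)$. Jensen's inequality gives $G_{k/(K+1)}\le G_{k/K}$. Iterate and apply (1).

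(c) The first inequality is part of (a). For the second, rescale so that $c=1$, and extend $f=Z_\lambda^\rho$ to $\mathbb R^n$ using $\varphi(y)=y$. This function increases in each coordinate. Let $C(h,T)$ be the uniform law on $\{\mathbf y\in[0,h]^n:\mathbf y^\top\mathbf 1=T\}$.

Draw $\mathbf y\sim C(m+1,K+n)$ and round each coordinate down. Almost surely, the result lies in $\{0,\dots,m\}^n$ and has some sum $K'>K$. For fixed $K'$, the regions that round to the different vectors are translates of one another. So, given $K'$, the rounded vector has law $\mu(n;0,m;K')$. Lemma A.1 gives

$$G_1(\lambda,\rho)\le\mathbb Ef(\lfloor\mathbf y\rfloor)\le\mathbb E_{C(m+1,K+n)}f.$$

Put $\sigma=1+n/K=1+c/p$. Then $\sigma K=K+n$, and $\sigma m>m+1$ because $K<nm$. Apply Lemma A.2(ii) on grids of step $1/L$, and let $L\to\infty$ through multiples of $K$. This yields

$$\mathbb E_{C(m+1,K+n)}f\le\mathbb E_{C(\sigma m,\sigma K)}f=G_0(\sigma\lambda,\rho).$$

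Thus $G_1(\lambda,\rho)\le G_0(\sigma\lambda,\rho)$. Substituting $\lambda'=\sigma\lambda$ in (1) gives $q_c^*\le\sigma q_0^*$. □

**Theorem 5.6.** *In the sparse limit, $V_c$ tends to the maximum of $\mathbb E[\varphi(cJ)]$ subject to $\mathbb E[J]\le\gamma+\delta$ and $\mathbb E[(J-1)_+]\le\delta$.*

*Proof.* For fixed $t$, there are $(1+o(1))n^t/t!$ vectors in $\{0,\dots,m\}^n$ with sum $t$. Since $m\le K$, it follows that

$$u_j=\Pr_{\mathcal U_c}(S(1)=jc)=\Theta(n^{-j}),\qquad 0\le j\le m.$$

For the upper bound, put $J=S(X)/c$ and $J^*=\max_xS(x)/c\ge1$. Then

$$\mathbb E_{\mathcal U_c}[n^{J^*-1}]\le\frac1n\sum_x\mathbb E_{\mathcal U_c}[n^{S(x)/c}]=\mathbb E_{\mathcal U_c}[n^{S(1)/c}]=O(1).$$

By (3) and (4), every feasible law satisfies

$$\mathbb E[J]\ln n\le R+B+O(1),\qquad \mathbb E[J^*-1]\ln n\le B+O(1).$$

Since $(J-1)_+\le J^*-1$, every limit point of the law of $J$ meets both constraints.

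For the lower bound, take any $J$ meeting the constraints. Draw $X$ uniformly and independently of $J$, and then draw $S$ from $\mathcal U_c$ conditioned on $S(X)=cJ$. The resulting law $P$ lies in $\mathcal C$, and

$$t(P)\le\mathbb E[\ln(1/u_J)]=\mathbb E[J]\ln n+O(1).$$

Given $J=j$, the density of $S$ with respect to $\mathcal U_c$ is $\#\{x:s_x=jc\}/(nu_j)$. This is at most $K/(nu_j)$ for $j\ge1$, and at most $1/u_0$ for $j=0$. By convexity,

$$d(P)\le\mathbb E[(J-1)_+]\ln n+O(1).$$

Because $\delta>0$, for fixed $\varepsilon\in(0,1)$ the mixture $(1-\varepsilon)P+\varepsilon\nu$ satisfies (5) for all large $n$. Step 3 in the proof of Theorem 5.1 makes it feasible without changing its reward. Letting $\varepsilon\to0$ proves the limit.

For expected satisfaction, the constraints force $\mathbb E[J]\le y:=\min\{\gamma+\delta,1+\delta,m\}$. Equality is attained by a law on $\{0,1\}$ if $y\le1$, and by a law on $\{1,\dots,m\}$ otherwise. For the threshold $jc$, rounding $J$ down to $\{0,j\}$ preserves the reward and both constraints. The stated minimum follows. □
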